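# Ockham's Razor, Efficiency, and Replay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's Ockham efficiency theorem characterizes the strategies that converge to the true theory with optimal errors, retractions, and retraction times. They are the convergent strategies that choose only the simplest theory and keep it while it remains simplest. The theorem is usually proved by calculating worst-case costs in each empirical complexity class. But must the costs be calculated in order to be compared? This paper gives a short, self-contained proof that dispenses with the calculation. Nature can make any convergent competitor repeat the answers of an Ockham strategy, in the same order and no sooner, in a world with the same true theory. That one construction compares all three costs at once.

## 1 Introduction

Suppose that two scientists have drawn the same conclusions so far, and that both are sure to find the true theory in the end. The first always follows Ockham's razor. The second is about to depart from it. Why is the first better off? According to Kelly (2008, theorems 6 and 7 and corollary 8), her worst-case cost of inquiry is no higher at any level of empirical complexity, and is lower at some level.

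That result is proved here in full: for arbitrary background restrictions on the possible theories, for strategies that may suspend judgment, for all three costs, and at every stage of inquiry. No earlier result is assumed. The definitions are given in sections 4–6 and the statements in section 7. All the proofs are in the Appendix.

## 2 Standard Proofs

### 2.1 Matching Bounds

Kelly (2008) derives an upper bound on the cost of an Ockham strategy over each complexity class. He derives a matching lower bound for a competitor by driving it along a longest chain of theories, with a parameter that makes its errors arbitrarily many and its retractions arbitrarily late. The bounds depend on whether the complexity is zero and on whether a retraction is occurring at the present stage. The argument is supported by five preliminary propositions and an appendix of ten lemmas. Other versions of the theorem appear in (Kelly 2007a, 2007b, 2011) and, for random strategies, in (Kelly and Mayo-Wilson 2010). So far as I know, their proofs also work through the complexity classes by means of such bounds.

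### 2.2 Forcing and Mind Changes

The device of withholding new data until a convergent learner commits itself goes back to Putnam (1965) and Gold (1967). Angluin (1980) studied *conservative* learners, which give up a hypothesis only when it is refuted. Schulte (1999) derived short-run norms from the minimization of retractions, and Luo and Schulte (2006) characterized the learners that minimize mind changes in every subproblem.

Closest in spirit to the present argument is the work of Genin and Kelly (2019; cf. Kelly, Genin, and Lin 2016), in which a method is optimal when its sequences of reversals can be forced on every convergent method. That idea is theirs. These characterizations concern changes of opinion, however, rather than the joint ordering of errors, retractions, and retraction times at issue here.

## 3 Diagnosis

The standard proof converts the Ockham strategy's behavior into a bound, and then finds a chain of theories that forces the same bound on the competitor. The detour can be avoided, because the Ockham strategy's own answers already form a chain. Nature can use them as a script, *repetitions included*.

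For example, suppose that theories specify which effects will ever be observed, and that an Ockham strategy produces, from stage 0 onward,

$$\emptyset,\quad \emptyset,\quad ?,\quad \{a\},\quad \{a,b\},\quad \{a,b\},\quad \ldots$$

It errs three times and retracts at stages 2 and 4. Against a competitor, nature shows nothing until the competitor has said $\emptyset$ twice. She then shows $a$ and waits until it says $\{a\}$ at stage 3 or later. Then she shows $b$. The true theory is the same as before. The competitor errs at least three times, and it has two retractions that come no sooner than stages 2 and 4. The complexity of $\{a,b\}$ was never consulted.

## 4 Problems and Strategies

The framework is Kelly's, with each theory identified with its set of effects. Fix a countable set $E$ of *effects* and an arbitrary collection $\Gamma$ of finite subsets of $E$, called *answers*. A *world* is an infinite sequence $w$ of pairwise disjoint subsets of $E$ whose union $S_w$ belongs to $\Gamma$. The *true answer* in $w$ is $S_w$.

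Let $w|t$ be the initial segment of $w$ of length $t$. An *input sequence* $e$ is a finite initial segment of a world. Its length is $|e|$ and the union of its entries is $S_e$. Write $e<e'$ if $e$ is a proper initial segment of $e'$. If $e$ is nonempty, $e_-$ is $e$ without its last entry.

The answers *compatible* with $e$ form the nonempty set

$$\Gamma|e=\{S\in\Gamma : S_e\subseteq S\},$$

and the other answers are *refuted* at $e$. The set $\Gamma|e$ can only shrink as $e$ is extended. Each $S\in\Gamma|e$ is true in some world extending $e$, namely

$$e[S]=e*(S\setminus S_e,\ \emptyset,\ \emptyset,\ \ldots),$$

where $*$ is concatenation.

A *strategy* $M$ assigns to each input sequence either an answer or the symbol '?', which is not an answer. It is a *solution given* $e$ if, in each world $w$ extending $e$, $M(w|t)=S_w$ for all but finitely many $t$. A *solution* is a solution given the empty sequence.

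## 5 Empirical Complexity and Ockham's Razor

The *complexity* of $S\in\Gamma|e$ given $e$ is the greatest $n$ for which $\Gamma|e$ contains a chain $S_0\subsetneq\cdots\subsetneq S_n=S$. The *complexity class* $C_e(n)$ consists of the worlds extending $e$ whose true answers have complexity $n$ given $e$.

An answer is *Ockham* at $e$ if it is the only answer of lowest complexity given $e$. The answers of complexity zero are the $\subseteq$-minimal members of $\Gamma|e$. Every member of $\Gamma|e$, being finite, includes a minimal one. Hence:

$$S \text{ is Ockham at } e \iff S \text{ is the } \subseteq\text{-least member of } \Gamma|e. \tag{1}$$

A strategy $M$ is:

- *Ockham* at $e$ if $M(e)$ is '?' or is the Ockham answer at $e$;
- *stalwart* at $e$ if $M(e)=M(e_-)$ whenever $e$ is nonempty and $M(e_-)$ is the Ockham answer at $e$;
- *eventually informative* if, in each world, it gives an answer at infinitely many stages.

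A *normal Ockham* strategy is eventually informative, and is Ockham and stalwart at every input sequence.

## 6 Costs, Efficiency, and Optimality

In world $w$, strategy $M$ *errs* at stage $t$ if $M(w|t)$ is an answer other than $S_w$. It *retracts* at stage $t+1$ if $M(w|t)$ is an answer and $M(w|(t+1))\neq M(w|t)$.

A *cost* is a pair $(b,\sigma)$, where $b$ is a natural number and $\sigma$ is a finite, increasing sequence of natural numbers. If $M$ converges to the truth in $w$, its cost $\lambda(M,w)$ consists of its number of errors and its sequence of retraction stages.

A *bound* is a pair $(c,\tau)$, where $c\le\omega$ and $\tau$ is a finite or infinite, nondecreasing sequence of entries $\le\omega$ with no finite entry repeated. In particular, costs are bounds. Say that $(c,\tau)$ *bounds* the cost $(b,\sigma)$, written $(b,\sigma)\le(c,\tau)$, if $b\le c$ and some subsequence of $\tau$, of the same length as $\sigma$, is entrywise at least $\sigma$. Since subsequences compose, whatever bounds a cost also bounds every cost below it.

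Kelly orders bounds by inclusion of the sets of costs they bound. For solutions $M,M'$ given $e$, he writes $M\le_e M'$ if, for each $n$, the least bound on the costs of $M$ over $C_e(n)$ is at most the least bound on the costs of $M'$ over $C_e(n)$. By the definition of a least upper bound, this says:

$$\text{for each } n, \text{ every bound on the costs of } M' \text{ over } C_e(n) \text{ also bounds those of } M \text{ over } C_e(n). \tag{2}$$

Only form (2) is used below, so the existence of least bounds is not needed. Say that $M$ is *more efficient* than $M'$ at $e$, written $M<_e M'$, if $M\le_e M'$ but not $M'\le_e M$.

A *competitor* of $M$ at $e$ is a solution given $e$ that agrees with $M$ on every proper initial segment of $e$. Kelly calls this agreement along $e_-$. When $e$ is empty, no output has yet been produced, and the requirement is understood to be vacuous.

Finally, $M$ is *optimal* at $e$ if it is a solution given $e$ and $M\le_e M'$ for each competitor $M'$ at $e$. It is *always optimal* if it is optimal at every $e$.

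## 7 Unique Optimality by Replay

The first proposition collects the elementary facts about normal Ockham strategies.

**Proposition 1 (ascent to the truth)** *Let $M$ be a normal Ockham strategy. In each world $w$:*

1. *each answer of $M$ is included in $S_w$ and in every later answer of $M$;*
2. *$M$ retracts an answer only when that answer is refuted;*
3. *$M$ converges to $S_w$.*

The second is the construction illustrated in section 3.

**Proposition 2 (replay)** *Let $M$ be a normal Ockham strategy and let $M'$ be a competitor of $M$ at $e$. For each world $w$ extending $e$, there is a world $w'$ extending $e$ such that*

$$S_{w'}=S_w \quad\text{and}\quad \lambda(M,w)\le\lambda(M',w').$$

Kelly's theorem 6 follows at once.

**Theorem 3 (optimality)** *Every normal Ockham strategy is an always optimal solution.*

For strictness, it suffices to ask when the last retraction can occur in a simplest world. The next statement contains Kelly's theorem 7, together with its counterpart for stalwartness.

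**Theorem 4 (unique optimality)** *Let $M'$ be a solution given $e$ that fails to be Ockham at $e$ or fails to be stalwart at $e$. Then $M<_e M'$ for every normal Ockham strategy $M$ that agrees with $M'$ on the proper initial segments of $e$.*

Together, the theorems yield Kelly's corollary 8.

**Corollary 5 (characterization)** *For a solution $M$, the following are equivalent:*

1. *$M$ is a normal Ockham strategy;*
2. *$M$ is always optimal;*
3. *at no $e$ does $M$ have a more efficient competitor.*

Statements 1 and 2 each imply that $M$ is a solution. In statement 3 that hypothesis is tacit in the original. It cannot be omitted, since the strategy that always outputs '?' never errs or retracts.

## 8 Ockham without Complexity Classes

One might suspect that grouping worlds by complexity builds a preference for simplicity into the standard of efficiency. The present proof shows that the grouping is dispensable. Proposition 2 compares strategies within each single answer, and its conclusion does not mention simplicity. Conversely, a solution that satisfies that conclusion at every $e$, against every competitor, is always optimal by the proof of theorem 3. It is therefore a normal Ockham strategy, by corollary 5. So the normal Ockham strategies are exactly the solutions whose every cost could be imposed on any competitor without changing the true theory.

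## 9 Acknowledgements

The framework and the theorem are Kelly's. Observation (1) and proposition 1 reprove facts contained in his propositions 3 and 4 and lemmas 8 and 9. The argument for strictness is a shortened form of his observation that a violator makes an extra U-turn in a simplest world. As I recall, his later expositions also phrase worst-case comparisons by pairing worlds within a complexity class. What is offered here is the use of the Ockham strategy's entire run as nature's script, so that a single matching handles the shared past and all three costs.

## 11 Appendix: Proofs

**Proof of proposition 1.** Suppose that $M(w|t)$ is an answer $S$. By (1), $S$ is least in $\Gamma|(w|t)$. That set contains $S_w$ and every later answer of $M$, which gives part 1. If $S$ is unrefuted at stage $t+1$, it is still least, so stalwartness retains it. That gives part 2. Once all of $S_w$ has been presented, $S_w$ is the Ockham answer at every stage. Being eventually informative and Ockham, $M$ outputs $S_w$ at some such stage, and by part 2 it never retracts it. $\dashv$

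**Proof of proposition 2.** Let $t_0<t_1<\cdots$ be the stages at which $M$ gives an answer in $w$, and let $S_i=M(w|t_i)$. By proposition 1, $S_0\subseteq S_1\subseteq\cdots$, and $S_i=S_w$ for all large $i$. Construct input sequences $e_0<e_1<\cdots$ satisfying

$$M'(e_i)=S_i \quad\text{and}\quad |e_i|\ge t_i$$

as follows.

If $t_i<|e|$, let $e_i=w|t_i$. This is a proper initial segment of $e$, so $M'$ agrees with $M$ there.

If $t_i\ge|e|$, let $d=e$ for the first such $i$, and let $d=e_{i-1}$ thereafter. In the first case $S_d\subseteq S_{w|t_i}\subseteq S_i$. In the second, the preceding step gives $S_d=S_{i-1}\subseteq S_i$. So $d[S_i]$ is a world extending $e$, in which $M'$ converges to $S_i$. Let $e_i$ be an initial segment of that world, of length greater than both $|d|$ and $t_i$, at which $M'$ outputs $S_i$. Then $e_i$ extends $e$ and $S_{e_i}=S_i$.

Let $w'$ be the infinite sequence extending all the $e_i$. Its entries are pairwise disjoint, and their union is $S_w$, because $S_{e_i}=S_w$ for all large $i$. So $w'$ is a world extending $e$ with $S_{w'}=S_w$.

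Each error of $M$ in $w$ occurs at some stage $t_i$, and then $M'$ errs in $w'$ at stage $|e_i|$. So $M'$ errs at least as often.

Each retraction of $M$ in $w$ occurs at some stage $t_i+1$. Then $S_i$ is refuted, by part 2 of proposition 1, so $S_{i+1}\neq S_i$. Hence $M'$ retracts in $w'$ at some stage $r_i$ with $|e_i|<r_i\le|e_{i+1}|$. These stages $r_i$ are strictly increasing and satisfy $r_i\ge t_i+1$. Thus $\lambda(M,w)\le\lambda(M',w')$. $\dashv$

**Proof of theorem 3.** A normal Ockham strategy $M$ is a solution, by proposition 1. Let $M'$ be a competitor at $e$ and let $w\in C_e(n)$. The world $w'$ of proposition 2 has the same true answer, so it also lies in $C_e(n)$. Every bound on the costs of $M'$ over $C_e(n)$ therefore bounds $\lambda(M',w')$, and hence $\lambda(M,w)$. By (2), $M\le_e M'$. $\dashv$

**Proof of theorem 4.** By theorem 3, $M\le_e M'$. Let $k=|e|$. If $w\in C_e(0)$, any answer of $M$ in $w$ from stage $k$ onward is a member of $\Gamma|e$ included in the minimal member $S_w$. So it equals $S_w$ and is never retracted, by proposition 1. Thus $M$ never retracts after stage $k$ in $C_e(0)$.

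Suppose that $M'$ is not Ockham at $e$. Then some minimal member $S$ of $\Gamma|e$ differs from the answer $M'(e)$. In $e[S]\in C_e(0)$, strategy $M'$ converges to $S$, so it retracts after stage $k$. Put $j=k$.

Suppose instead that $M'$ is not stalwart at $e$. Then $S=M'(e_-)=M(e_-)$ is Ockham at $e$, and $M'$ retracts at stage $k$ in $e[S]\in C_e(0)$. Being stalwart, $M$ does not retract at stage $k$ in any world extending $e$. Put $j=k-1$.

The pair $(\omega,(0,1,\ldots,j))$ bounds exactly the costs with no retraction after stage $j$. In either case, it bounds all the costs of $M$ over $C_e(0)$, but not all those of $M'$. By (2), $M'\not\le_e M$. $\dashv$

**Proof of corollary 5.** Statement 1 implies statement 2 by theorem 3, and statement 2 implies statement 3 by definition.

Suppose that statement 1 fails. As a solution, $M$ is eventually informative, so there is a shortest $e$ at which it fails to be Ockham or fails to be stalwart. Let $O$ agree with $M$ on the proper initial segments of $e$. Elsewhere, let $O$ output the Ockham answer if there is one, and '?' otherwise.

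Then $O$ is Ockham and stalwart on the proper initial segments of $e$ by the choice of $e$, and elsewhere by construction. It is eventually informative, since in each world the true answer is Ockham from some stage onward. So $O$ is a normal Ockham strategy and, by proposition 1, a solution. Hence $O$ is a competitor of $M$ at $e$, and $O<_e M$ by theorem 4. So statement 3 fails. $\dashv$
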